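# Optimal Query Complexity of Zeroth-Order Variance Reduction for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction is the main tool for speeding up zeroth-order (ZO) optimization of nonconvex finite sums, but how far it can go has remained unknown. We determine the limit. Consider $n$ individually $L$-smooth components on $\mathbb R^d$ with gradient variance $\sigma^2$ and initial gap $\Delta$, and put $M=\min\{n,1+\sigma^2/\epsilon^2\}$. We prove that finding an $\epsilon$-stationary point takes
$$\Theta\big(dM+d\sqrt M\,L\Delta/\epsilon^2\big)$$
component function values in every dimension $d\ge\max\{100,\log M\}$. The lower bound holds for arbitrary randomized algorithms that observe exact values, and it loses no logarithmic factor. It also identifies the best possible form of the $O(d/T+1/b)$ rate of ZO-SVRG. With $O(b)$ queries per iteration, the error term $1/b$ can be reduced to $1/b^2$ and no further, until it vanishes at $b\asymp\sqrt n$.

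## 1 Introduction

Many learning problems expose the value of a loss but not its gradient. Examples include attacks on deployed neural networks and the calibration of simulators. Zeroth-order (ZO) methods replace gradients by finite differences, and their cost is measured in function queries. When the loss is an average of $n$ components, such a method faces two sources of variance: the choice of a component and the choice of a direction.

Liu et al. [1] addressed this variance with ZO-SVRG. After $T$ iterations with mini-batch size $b$, their main theorem gives
$$\mathbb E\|\nabla f(\bar x)\|^2=O(d/T+1/b),$$
and they conjectured that the dependence on $T$ and $b$ could be optimal. Recursive estimators later brought the query complexity down to $O(d\min\{\sqrt n\,\epsilon^{-2},\epsilon^{-3}\})$ [2, 3]. To our knowledge this is still the best upper bound.

It has not been known whether a better method exists. Recent work shows that the factor $\sqrt n$ is necessary with gradient access [4], and that the factor $d$ is necessary for a single function in high dimension [5]. These results do not show that the two costs multiply. An algorithm might share directional information among components, reuse it over many steps, or exploit the unlimited precision of a function value. We show that none of these saves more than a constant factor.

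**Contributions.** Our main result (Theorem 2 and Corollary 2) is the lower bound $\Omega(dM+d\sqrt M L\Delta/\epsilon^2)$ under exactly the assumptions of [1]. It is tight jointly in $d,n,\sigma,L,\Delta$ and $\epsilon$. Without a variance bound it reads $\Omega(dn+d\sqrt nL\Delta/\epsilon^2)$. The condition $d\ge\max\{100,\log n\}$ suffices, so the result applies to a problem of fixed size as $\epsilon\to0$.

We also put the theorem of [1] in its optimal form. A recursive estimator with $O(b)$ queries per iteration attains $O(d/T+I(b^2<n)/b^2)$ (Corollary 1). This part uses known techniques. Our lower bound then shows that neither the term $1/b^2$ nor the threshold $\sqrt n$ can be improved (Corollary 3).

## 2 Related work

Two-point ZO methods need $O(d\epsilon^{-2})$ queries for a single smooth nonconvex function [6] and $O(d\epsilon^{-4})$ in the stochastic setting [7]. After ZO-SVRG [1], Fang et al. [2] combined finite differences with the recursive estimator of [8]. Ji et al. [3] sharpened the analysis of ZO-SVRG and obtained the complexity of [2] with constant step sizes, as in [9].

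For gradient oracles, Carmon et al. [10] proved an $\Omega(\epsilon^{-2})$ lower bound in high dimension. Under mean-squared smoothness, the bounds $\Omega(\sqrt n\epsilon^{-2})$ and $\Omega(\epsilon^{-3})$ are due to [2] and [11], respectively. Peng, Tang and Jia [4] obtained $\Omega(n+\sqrt n\epsilon^{-2})$ under individual smoothness. In fixed dimension, Zhou, Liu and Suzuki [12] proved $\Omega(\epsilon^{-2})$ for a single function when $d\ge7$. Ou, Paudice and Wang [13] proved the same up to logarithms when $d\ge6$. None of these bounds contains a factor $d$.

For value oracles, Xia and Yuan [5] proved $\Omega(d\epsilon^{-2})$ for a single function when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. They also proved $\Omega(d\epsilon^{-4})$ in a stochastic model, following a bounded-domain result of Zhang et al. [14]. In that model only the average must be smooth, so it does not cover the setting of variance reduction.

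Our construction uses several earlier ideas:

- The outer layout follows [12]; see also [13, 15]. It is a recursive time partition with random entrances and exits, analyzed by counting skipped leaves.
- Spreading a hidden direction weakly over all components is the idea of [4].
- Exact values are reduced to linear measurements in [5].
- The smoothing is a Lasry–Lions envelope [16].

The new ingredient is a gadget placed at every leaf that costs order $dM$ exact values to pass. We show that these costs add up even when the number of leaves is arbitrarily larger than $d$.

## 3 Preliminaries

We study the problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
starting from the origin, with $f(0)-\inf f\le\Delta$. Norms are Euclidean, logarithms are natural, and $I(\cdot)$ denotes an indicator.

### 3.1 Assumptions

We use the two assumptions of [1].

**A1:** Each $f_i$ is $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.

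**A2:** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

### 3.2 ZO gradient estimation

For $\mu>0$ and a unit vector $u$, the random and coordinate-wise estimators are
$$\hat\nabla f_i(x;u)=\frac d\mu\,[f_i(x+\mu u)-f_i(x)]\,u,\qquad 
\hat\nabla_{\rm c} f_i(x)=\sum_{l=1}^d\frac{f_i(x+\mu e_l)-f_i(x-\mu e_l)}{2\mu}\,e_l .$$
Under A1, Taylor's theorem gives
$$\|\hat\nabla f_i(x;u)-d\langle\nabla f_i(x),u\rangle u\|\le \tfrac12 dL\mu,\qquad \|\hat\nabla_{\rm c}f_i(x)-\nabla f_i(x)\|\le\tfrac12 dL\mu.\tag{2}$$

### 3.3 Function query complexity

A query is a pair $(i,x)\in[n]\times\mathbb R^d$, and its answer is the exact value $f_i(x)$. An algorithm chooses its queries and its output $\bar x$ as arbitrary measurable functions of the earlier answers and a random seed. The output need not have been queried.

Let $Q(\epsilon)$ be the least $Q$ for which some algorithm with at most $Q$ queries guarantees $\mathbb E\|\nabla f(\bar x)\|^2\le\epsilon^2$ on every instance with parameters $d,n,L,\sigma,\Delta$. Throughout,
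$$M:=\min\{n,\;1+\sigma^2/\epsilon^2\}.$$

## 4 ZO variance reduction without the $O(1/b)$ error

### 4.1 From ZO-SVRG to a recursive estimator

Algorithm 1 is SPIDER-SZO [2] with a constant step size [3, 9] and a free mini-batch size. Unlike ZO-SVRG, it corrects the previous estimate at each step. Both points in a correction use the same random direction.

> **Algorithm 1.** Input: $T$, mini-batch size $b$, reference batch size $B\in[n]$, and $\mu>0$.
>
> Set $x_0=0$, $m=\lceil dB/b\rceil$ and $\eta=[2L(1+d\sqrt B/b)]^{-1}$. For $k=0,\dots,T-1$:
>
> 1. If $m$ divides $k$, sample $\mathcal I\subseteq[n]$ of size $B$ uniformly without replacement, and set $v_k=\frac1B\sum_{i\in\mathcal I}\hat\nabla_{\rm c}f_i(x_k)$.
> 2. Otherwise draw $b$ independent pairs $(i,u)$, uniform on $[n]\times\mathbb S^{d-1}$, and set $v_k=v_{k-1}+\frac1b\sum_{(i,u)}[\hat\nabla f_i(x_k;u)-\hat\nabla f_i(x_{k-1};u)]$.
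> 3. Set $x_{k+1}=x_k-\eta v_k$.
>
> Return $\bar x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

### 4.2 Convergence analysis

We first bound the error of the gradient estimate.

**Proposition 1.** *Suppose A1 and A2 hold, and let $k_0=m\lfloor k/m\rfloor$. Then*
$$\mathbb E\|v_k-\nabla f(x_k)\|^2\le\frac{2\sigma^2I(B<n)}B+\frac{2dL^2\eta^2}b\sum_{l=k_0}^{k-1}\mathbb E\|v_l\|^2+2(mdL\mu)^2 .$$

**Proof:** See Appendix A.1. $\square$

The corresponding second-moment bound in [1, Proposition 1] contains a term of order $d\sigma^2/b$. Here $\sigma$ enters only through the reference batch.

**Theorem 1.** *Suppose A1 and A2 hold and $\mu\le (md)^{-1}\sqrt{\Delta/(LT)}$. Algorithm 1 makes at most $2dB+6bT$ queries, and*
$$\mathbb E\|\nabla f(\bar x)\|^2\le\frac{6L\Delta}T\Big(1+\frac{d\sqrt B}b\Big)+\frac{2\sigma^2I(B<n)}B.\tag{3}$$

**Proof:** See Appendix A.1. $\square$

**Corollary 1.** *In Theorem 1, let $bT\ge d$ and $B=\min\{n,b^2,\lfloor bT/d\rfloor\}$. Then at most $8bT$ queries are made, and*
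$$\mathbb E\|\nabla f(\bar x)\|^2\le\frac{12dL\Delta}T+\frac{4d\sigma^2}{bT}+\frac{2\sigma^2I(b^2<n)}{b^2}.$$

**Proof:** We have $\sqrt B\le b$ and $dB\le bT$. If $B<n$, then either $B=b^2<n$ or $B\ge bT/(2d)$. Substitute into (3). $\square$

The error $1/b$ of [1] thus becomes $1/b^2$. It disappears once $b\ge\sqrt n$, whereas [1] needs $b=n$. Our smoothing parameter can be smaller than the one in [1], which costs nothing when values are exact.

## 5 Limits of acceleration

We now show that no algorithm does better. The central step is a family of hard instances in normalized units.

**Proposition 2.** *There is an absolute constant $\ell_0$ with the following property. Let $d\ge100$, $\kappa\in[n]$, $\ell\ge\ell_0\kappa^{100/d}$ and $P\ge\ell^2$. There is a random instance of (1) such that:*

1. *every realization satisfies A1 with $L=3\sqrt\kappa$, A2 with $\sigma^2=\ell^2(\kappa-1)$, and $f(0)-\inf f\le2P$;*
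2. *every algorithm with at most $\kappa dP/\ell^2$ queries has $\|\nabla f(\bar x)\|>\ell^{-2}$ with probability at least $3/4$.*

**Proof:** See Appendices A.2–A.5. $\square$

The objective descends along a narrow track, and its gradient is small only near the end of the track. The track repeatedly widens into a *room*, which it leaves at a hidden point on the rim of the far wall. Nested *chambers* hide the positions of later rooms.

Inside a room, a linear tilt points toward the exit. The tilt is the mean of $\kappa$ Gaussian vectors, and each component carries only one of them. Unless a query happens to land near a hidden part of the construction, it reveals one linear measurement of one vector. Each room therefore costs order $\kappa d$ queries, while the smoothness constant is only of order $\sqrt\kappa$. Rescaling gives our main theorem.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $d\ge100$, $n\ge1$, $\sigma\ge0$ and $0<\epsilon^2\le L\Delta/512$,*
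$$Q(\epsilon)\ \ge\ c\,d\Big(M+M^{\frac12-\frac{900}d}\,\frac{L\Delta}{\epsilon^2}\Big).$$

**Proof:** See Appendix A.6. $\square$

**Corollary 2.** *If $d\ge\max\{100,\log M\}$ and $\epsilon^2\le L\Delta/512$, then, with absolute constants,*
$$Q(\epsilon)=\Theta\Big(d\min\Big\{n,1+\frac{\sigma^2}{\epsilon^2}\Big\}+d\min\Big\{\sqrt n,1+\frac\sigma\epsilon\Big\}\frac{L\Delta}{\epsilon^2}\Big).$$

**Proof:** The lower bound follows from Theorem 2, since $M^{900/d}\le e^{900}$. For the upper bound, apply Theorem 1 with $b=1$, $B=\min\{n,1+\lfloor4\sigma^2/\epsilon^2\rfloor\}$ and $T=\lceil12L\Delta(1+d\sqrt B)/\epsilon^2\rceil$. $\square$

Some restriction on the dimension is necessary, because $O(1/\epsilon)$ values of $f$ suffice in the plane [17]. We have not tried to optimize the constants.

The next corollary shows that Corollary 1 is the best statement of its form.

**Corollary 3.** *For every $A\ge1$ there is $c_A>0$ such that the following holds. Let $d\ge\max\{100,\log n\}$, $0<\sigma^2\le L\Delta$ and $1\le b\le c_A\sqrt n$. Suppose that for each $T\ge d$ some algorithm with at most $AbT$ queries guarantees*
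$$\mathbb E\|\nabla f(\bar x)\|^2\le AdL\Delta/T+\mathcal E,$$
*where $\mathcal E$ does not depend on $T$. Then $\mathcal E\ge c_A\sigma^2/b^2$.*

**Proof:** See Appendix A.7. $\square$

Read as a statement about all methods with $O(b)$ queries per iteration, the conjecture of [1] is therefore false: the optimal error term is of order $1/b^2$. Table 1 compares the query bounds.

**Table 1.** Query bounds for $L=\Delta=1$, with $\sigma=1$ where A2 is used.

| Result | Bound | Scope |
|---|---|---|
| ZO-SVRG [1] | $O(n\epsilon^{-2}+d\epsilon^{-4})$ | A1, A2 |
| ZO-SVRG-Coord [1] | $O((dn+d^2)\epsilon^{-2})$ | A1, A2 |
| Recursive ZO methods [2, 3] | $O(d\min\{\sqrt n\epsilon^{-2},\epsilon^{-3}\})$ | A1, A2 |
| Peng et al. [4] | $\Omega(n+\sqrt n\epsilon^{-2})$ | A1, worst-case $d$ |
| Xia and Yuan [5] | $\Omega(d\epsilon^{-2})$ | $n=1$, $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$ |
| Zhou et al. [12] | $\Omega(\epsilon^{-2})$ | $n=1$, $d\ge7$ |
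| **This paper** | $\Omega(d\min\{\sqrt n\epsilon^{-2},\epsilon^{-3}\})$ | A1, A2, $d\ge\max\{100,\log M\}$ |

## 6 Conclusion

We determined, up to absolute constants, the function query complexity of smooth nonconvex finite sums when $d\ge\max\{100,\log M\}$. The cost of estimating directions and the cost of sampling components multiply, and recursive variance reduction is optimal among all ZO algorithms. The exact complexity for $d<100$, and for $d$ much smaller than $\log M$, is not settled here.

## References

[1] S. Liu, B. Kailkhura, P.-Y. Chen, P. Ting, S. Chang, L. Amini. Zeroth-order stochastic variance reduction for nonconvex optimization. arXiv:1805.10367, 2018.

[2] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[3] K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. ICML, 2019.

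[4] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[5] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[6] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.

[7] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.

[8] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[9] Z. Wang, K. Ji, Y. Zhou, Y. Liang, V. Tarokh. SpiderBoost and momentum: Faster variance reduction algorithms. NeurIPS, 2019.

[10] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

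[11] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[12] H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[13] W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[14] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

[15] S. A. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.

[16] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.

[17] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

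## A Supplementary material

### A.1 Proofs of Proposition 1 and Theorem 1

Define $\tilde v_k$ by the same recursion as $v_k$, with the same iterates and samples, but with each estimator replaced by its exact counterpart in (2). Then $\|v_k-\tilde v_k\|\le mdL\mu$.

Sampling without replacement gives $\mathbb E\|\tilde v_{k_0}-\nabla f(x_{k_0})\|^2\le\sigma^2I(B<n)/B$. For a fixed vector $g$ and a uniform unit vector $u$,
$$\mathbb E[d\langle g,u\rangle u]=g,\qquad \mathbb E\|d\langle g,u\rangle u\|^2=d\|g\|^2.$$
Hence $\tilde v_k-\nabla f(x_k)$ is a martingale within an epoch. By A1, its increment at step $l+1$ has conditional second moment at most $dL^2\eta^2\|v_l\|^2/b$. Adding these moments and using $\|g+g'\|^2\le2\|g\|^2+2\|g'\|^2$ proves Proposition 1.

Since $L\eta\le1/2$, smoothness gives
$$f(x_{k+1})\le f(x_k)-\tfrac\eta2\|\nabla f(x_k)\|^2-\tfrac\eta4\|v_k\|^2+\tfrac\eta2\|v_k-\nabla f(x_k)\|^2.$$
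Sum over $k$ and apply Proposition 1. Each $\mathbb E\|v_l\|^2$ occurs in at most $m-1\le dB/b$ of the error bounds, and $2d^2L^2\eta^2B/b^2\le1/2$. These terms are therefore absorbed, which leaves
$$\mathbb E\|\nabla f(\bar x)\|^2\le\frac{2\Delta}{\eta T}+\frac{2\sigma^2I(B<n)}B+2(mdL\mu)^2 .$$
This implies (3). The number of queries is at most $2dB\lceil T/m\rceil+4bT\le2dB+6bT$. $\square$

### A.2 The hard instance

Put $D=d-1$. Write $z=(t_z,y_z)\in\mathbb R\times\mathbb R^D$ and call $t_z$ the *time* of $z$. For a vector $\nu$ we write $\nu=(\nu_t,\nu_y)$, and we set $\mathbf e=(1,0)$. The absolute constant $\ell_0$ is taken large enough for all comparisons between powers below.

**Scales.** Let $R_H=P^{2/3}$ and $R_{k-1}=R_k^{5/6}$, where $H\ge1$ is chosen so that $\ell\le R_0<\ell^{6/5}$. Put $P_k=R_k^{3/2}$ and $\delta_k=3\sqrt{P_k}$. With $r=R_{k-1}$,
$$\delta_k=3r^{0.9},\quad R_k=r^{1.2},\quad P_{k-1}=r^{1.5},\quad P_k=r^{1.8},\quad\text{so}\quad 6\delta_k<R_{k-1}\le R_k/12.\tag{4}$$

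**The tree.** Each node $v$ of level $k$ has a time slot $[\alpha_v,\beta_v]$ of length $P_k$. The root has level $H$ and slot $[0,P]$. A node of level $k\ge1$ is a *chamber*. It has
$$C_k=\Big\lfloor\frac{P_k-12R_k}{P_{k-1}+12R_k}\Big\rfloor$$
children of level $k-1$. Their slots are placed inside its own so as to leave $C_k+1$ equal *gaps*, each of length at least $12R_k$.

Nodes of level $0$ are *rooms*, numbered $1,\dots,J$ in time order. Let $j(u)$ be the last room in the subtree of $u$. A node of level $k$ contains $J_k=C_1\cdots C_k\le P_k$ rooms. By (4), $r^{0.3}(1-25r^{-0.3})\le C_k\le r^{0.3}$. Hence
$$J\ge\frac P{P_0}\Big(1-25\sum_kR_k^{-0.3}\Big)\ge\frac P{2\ell^{9/5}}.\tag{5}$$

**Random data.** For each room $j$, draw $g_{j,1},\dots,g_{j,\kappa}$ independently from $\mathcal N(0,\frac\kappa D I_D)$, and let $w_j$ be their mean. Condition on the event
$$\tfrac12\le\|w_j\|\le2,\qquad\max_a\|g_{j,a}\|\le\ell\sqrt\kappa.\tag{6}$$
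The first condition fails with probability at most $32/(9D)$, by Chebyshev's inequality. The second fails with probability at most $\kappa2^{D/2}e^{-\ell^2D/4}\le\kappa\ell^{-D}\le1/4$. Thus (6) has probability at least $1/2$. Put $\hat w_j=w_j/\|w_j\|$.

For each child $u$ of a level-$k$ chamber, draw $\theta_u$ uniformly from the ball of radius $R_k/4$ about $0\in\mathbb R^D$, independently of everything else. Group the data into independent batches
$$\omega_j=\big((g_{j,a})_{a\in[\kappa]},\ (\theta_u)_{j(u)=j}\big).$$

**Centers and exits.** Each node has a center $c_v$ and an exit $o_v$ in $\mathbb R^D$. The root has center $0$. For a child $u$ of $v$, put $c_u^+=c_v+\theta_u$.

- The first child of $v$ has center $c_v$.
- If $u$ has a next sibling, that sibling has center $c_u^+$.
- If $u$ is the last child of $v$, then $o_v=c_u^+$.
- Room $j$ has exit $o_j=c_j+R_0\hat w_j$.

The center of a node containing room $j$ depends only on $\omega_{<j}$. The *body* of a node of level $k$ is the convex set
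$$K_v=\{(t,y):\ t\le\beta_v,\ \|y-c_v\|\le\min(t-\alpha_v,R_k)\},$$
whose *apex* is $(\alpha_v,c_v)$.

**The track.** Define a curve $\gamma$ in $\mathbb R^D$ as follows.

- It equals $0$ for $t\le0$, and equals $c_v$ on the first gap of each chamber $v$.
- On the gap following a child $u$ of a level-$k$ chamber, it equals $o_u$ for the first $R_k$ time units and $c_u^+$ for the last $R_k$. It is affine in between.
- On the slot of room $j$, it moves affinely from $c_j$ to $o_j$.

Restrict $\gamma$ to $t\le P-R_H$, and let $p^*$ be the endpoint of its graph. The *track* $\Gamma$ is the union of this graph and the bodies of all rooms.

The *content* of a level-$k$ chamber $v$ consists of the bodies of its proper descendants and the track points with time in $[\alpha_v+R_k,\beta_v]$. The definitions, (4), and induction on the level give three facts.

**(G1)** The curve $\gamma$ is piecewise affine and $\frac1{10}$-Lipschitz. For a non-root node $v$ of level $k$, it equals $c_v$ on $[\alpha_v-R_{k+1},\alpha_v]$ and $o_v$ on $[\beta_v,\beta_v+R_{k+1}]$. If $v$ is a chamber, both constant stretches continue for at least $R_k$ time units into its slot.

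**(G2)** Every point $p$ in the content of a level-$k$ chamber $v$ satisfies
$$t_p\ge\alpha_v+R_k,\qquad\|y_p-c_v\|\le R_k/3.\tag{7}$$
In particular, the bodies are nested, and the part of $\Gamma$ in the slot of a node lies in its body.

**(G3)** If $p$ satisfies (7) and $\|z-p\|\le R_k/3$, then $\|y_z-c_v\|\le\min(t_z-\alpha_v,R_k)$. Projecting $z$ onto $K_v$ then leaves $y_z$ unchanged. If also $t_z\le\beta_v$, then $z\in K_v$.

**The landscape.** For the track and for each chamber $v$, set
$$\varphi_\Gamma(z)=-t_z+\tfrac12\operatorname{dist}^2(z,\Gamma),\qquad
\varphi_v(z)=t_z-2\alpha_v+20+\tfrac12\operatorname{dist}^2(z,K_v).$$
Define
$$\varphi=\min\{\varphi_\Gamma,\ \min_v\varphi_v\},\qquad F(x)=\max_z\{\varphi(z)-\|z-x\|^2\}.\tag{8}$$
The function $\varphi-\frac12\|\cdot\|^2$ is a minimum of affine functions, so it is concave. By Lemma 6 in Appendix A.8, the maximizer $z(x)$ is unique, $F$ is $2$-smooth, and
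$$\nabla F(x)=2(z(x)-x)\in\partial\varphi(z(x)).\tag{9}$$

**The components.** Fix a smooth cutoff $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put $X(x)=c_0\chi(\|x\|)\,y_x$. Choose the absolute constant $c_0\in(0,1/8]$ so that, for every unit vector $g$, the value, gradient and Hessian of $\langle g,X\rangle$ have norm at most $1/8$. For the Hessian this is the operator norm. The maps
$$X_j(x)=R_0\,X\big((x-(\beta_j,c_j))/R_0\big)$$
have disjoint supports, because $P_0>6R_0$.

Partition $[n]$ into $\kappa$ groups of sizes $n_a\in\{\lfloor n/\kappa\rfloor,\lceil n/\kappa\rceil\}$. Let $a(i)$ be the group of $i$, and put $h_i=n/(\kappa n_{a(i)})\le2$. Define
$$f_i=F-h_i\sum_{j=1}^J\langle g_{j,a(i)},X_j\rangle,\qquad\text{so that}\qquad f=F-\sum_{j=1}^J\langle w_j,X_j\rangle.\tag{10}$$

**Proof of Proposition 2, part 1.** By (6), each $f_i$ is smooth with constant $2+\ell\sqrt\kappa/(4R_0)\le3\sqrt\kappa$.

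The variance is zero if $\kappa=1$. Otherwise it is at most $\max_i\|\nabla(f_i-F)\|^2\le\ell^2\kappa/16\le\ell^2(\kappa-1)$.

Since $0\in\Gamma$, we have $F(0)\le\max_z(-t_z-\frac12\|z\|^2)=\frac12$. Completing the square in each term of $\varphi$ gives $F\ge\varphi\ge-P-\frac12$. Finally, $|f-F|\le R_0/4$. The gap is thus at most $P+1+R_0/2\le2P$. $\square$

### A.3 Location of small gradients

Fix $z$. We describe the points that realize the minimum in (8), writing $\nu=z-p$ for each such point $p$.

- If $\varphi_\Gamma(z)=\varphi(z)$, every nearest point $p\in\Gamma$ is a *track contact*, with *slope* $-\mathbf e+\nu$.
- If $\varphi_v(z)=\varphi(z)$, the projection $p$ of $z$ onto $K_v$ is the *chamber contact* of $v$, with slope $\mathbf e+\nu$.

By Danskin's theorem, $\partial\varphi(z)$ is the convex hull of the slopes. Every track contact has $\|\nu\|=\rho:=\operatorname{dist}(z,\Gamma)$. A track contact in the interior of one of the constant stretches in (G1) has $\nu_t=0$.

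**Lemma 1.**

*(a) Every contact satisfies $\varphi(z)+t_z\ge\frac12\|\nu\|^2-2\|\nu\|$. If there is a chamber contact, then $\rho\ge6$.*

*(b) Let $p$ be the chamber contact of $v$, or a track contact in the body of a room $v$. Then $\nu_t\ge-\|\nu_y\|$, and $\nu_y$ is a nonnegative multiple of $y_z-c_v$.*

*(c) Let $v$ be a chamber of level $k$. If $p$ is a track contact in the content of $v$, or the chamber contact of a proper descendant of $v$, then $\|\nu\|<\delta_k$.*

**Proof:** (a) A track contact has $\varphi(z)+t_z=\frac12\|\nu\|^2$. The chamber contact of $v$ has $t_p\ge\alpha_v$, so
$$\tfrac12\rho^2\ge\varphi(z)+t_z\ge2\nu_t+20+\tfrac12\|\nu\|^2\ge18 .$$
Both claims follow.

(b) Away from the apex, the normal cone of $K_v$ at $p$ is generated by a subset of $(-1,\hat y)$, $(0,\hat y)$ and $\mathbf e$, where $\hat y$ is the direction of $y_p-c_v$. This gives the claim.

The apex $p$ of a chamber is never its contact. Indeed, $p-2\mathbf e\in\Gamma$, and we would have
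$$\varphi_v(z)+t_z=18+\tfrac12\|z-(p-2\mathbf e)\|^2>\varphi_\Gamma(z)+t_z.$$
At the apex of a room, the directions $-\mathbf e$ and $(1,\hat y)$ lead into $\Gamma$ for every unit $\hat y$. Thus $0\le\nu_t\le-\|\nu_y\|$, and $\nu=0$.

(c) Suppose $\|\nu\|\ge\delta_k$, and put $p'=p+\delta_k\nu/\|\nu\|$. If $t_p\le\beta_v-R_k$, then $p'\in K_v$ by (G2) and (G3). Otherwise $v$ is not the root, and $p$ is a track contact inside the constant stretch through its exit. Then $\nu_t=0$, and again $p'\in K_v$.

Using (a) and $\varphi\le\varphi_v$, we obtain
$$\tfrac12\|\nu\|^2-2\|\nu\|\le2(P_k+\|\nu\|)+20+\tfrac12(\|\nu\|-\delta_k)^2 .$$
Since $\|\nu\|\ge\delta_k$, this implies $\frac12\delta_k^2-4\delta_k\le2P_k+20$. That is false, because $\delta_k^2=9P_k$ and $P_k$ is large. $\square$

**Lemma 2.** *Suppose $p^*$ is not a track contact at $z$, and let $\xi\in\partial\varphi(z)$ satisfy $\|\xi\|<0.4$. Then there is a room $j$ with $\|z-(\beta_j,c_j)\|\le R_0+6$ and*
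$$\|\xi-(0,s\hat w_j)\|>\frac s{8R_0}\qquad\text{for all }s\in(0,1].\tag{11}$$

**Proof:** We show that $\|\xi\|\ge0.4$ in every case but the last.

*Case 1: the contact of some chamber $v$, of level $k$, has $\nu_y\ne0$.* We claim that every other contact $p'$ is of one of two kinds. Either it is a chamber contact with $\nu'=0$, or it is a track contact with $\nu'=(0,y_z-c_v)$.

Suppose first that $v$ is the root. A contact covered by Lemma 1(c) would force $\nu_y=0$, by (G3). The only other possibility is a track contact with time less than $R_H$, and there $\gamma=c_v$.

Suppose next that $v$ has a parent $v'$. Lemma 1(c) gives $\|\nu\|<\delta_{k+1}$, so $z\in K_{v'}$ by (G3). The contacts of all ancestors of $v$ therefore have $\nu'=0$. Moreover,
$$\varphi(z)+t_z\le\varphi_{v'}(z)+t_z\le2P_{k+1}+20.$$
By Lemma 1(a), every contact has $\|\nu'\|<\delta_{k+1}<R_k/3$. Its time is thus within $2\delta_{k+1}$ of the slot of $v$. This excludes every chamber other than $v$, its ancestors and its descendants.

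A descendant's contact, or a track contact with time at least $\alpha_v+R_k$, would satisfy (7) by (G1) and (G2). It would again force $\nu_y=0$. The remaining track contacts lie inside the constant stretch through the apex of $v$. This proves the claim.

Let $\hat y=\nu_y/\|\nu_y\|$. By Lemma 1(a, b), every slope has inner product at least $1$ with $(1,\hat y)$. Hence $\|\xi\|\ge1/\sqrt2$.

In the remaining cases all chamber contacts have $\nu_y=0$. By Lemma 1(b), their slopes have the form $s'\mathbf e$ with $s'\ge1$. We may assume that there is a track contact, since otherwise $\|\xi\|\ge1$.

*Case 2: no track contact lies in a room.* Each track contact is then a nearest point of the graph of $\gamma$, and it is not the endpoint. The one-sided optimality conditions give $|\nu_t|\le\|\nu_y\|/10$. Thus $|\nu_t|\le\rho/10$ and $\|\nu_y\|\ge0.99\rho$. Any two track contacts satisfy
$$\|\nu_y-\nu_y'\|\le|\nu_t-\nu'_t|/10\le\rho/50.$$

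If $\rho<6$, there is no chamber contact, and $\xi_t\le-0.4$. If $\rho\ge6$, let $\hat y$ be the direction of $\nu_y$ for one track contact. Every track slope has inner product at least $-1-0.1\rho+0.97\rho\ge1$ with $(1,\hat y)$. Every chamber slope also has inner product at least $1$. Hence $\|\xi\|\ge1/\sqrt2$.

From now on some track contact $p$ lies in a room $j$, and $\nu=z-p$. Lemma 1(c) gives $\rho<\delta_1$. By convexity of $K_j$ and (G1), there is at most one other track contact. It is $(t_z,c_j)$ with $t_z<\alpha_j$, or $(t_z,o_j)$ with $t_z>\beta_j$. Put $Y=y_z-c_j$.

*Case 3: $t_z\le\beta_j$.* The cross-sections of $K_j$ increase with time, so $\nu_t\le0$. If there is no chamber contact, then $\xi_t\le-1$. Otherwise $\rho\ge6$, and Lemma 1(b) gives $\|\nu_y\|\ge\rho/\sqrt2>4$. Every slope then has inner product at least $1$ with $(1,2Y/\|Y\|)$. Hence $\|\xi\|\ge1/\sqrt5$.

*Case 4: $\tau:=t_z-\beta_j>0$.* Here $\nu=(\tau,\zeta Y)$, where $\zeta=(1-R_0/\|Y\|)_+$. Put $Y'=Y-R_0\hat w_j$. Then
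$$\xi=\lambda(\tau-1,\zeta Y)+\lambda'(-1,Y')+\lambda''s'\mathbf e$$
for some convex weights and some $s'\ge1$. If $\lambda'>0$, then $\|Y'\|=\rho$. Note also that $\langle\zeta Y,Y'\rangle\ge0$.

Suppose $\rho\ge6$. Then $\tau\ge6-\|\zeta Y\|$, so
$$\xi_t\ge1-\lambda\|\zeta Y\|-\lambda'\rho\ge1-\sqrt2\,\|\xi_y\|.$$
Hence $\|\xi\|\ge1/\sqrt3$.

Suppose finally that $\rho<6$. Then $\lambda''=0$ and $\|z-(\beta_j,c_j)\|\le R_0+6$. Assume that (11) fails for some $s$. Decompose $Y=Y_\parallel\hat w_j+Y_\perp$ orthogonally, and decompose $\xi_y$ likewise. We have
$$s-\frac s{8R_0}\le\xi_\parallel=\lambda\zeta Y_\parallel+\lambda'(Y_\parallel-R_0)\le(\lambda\zeta+\lambda')(R_0+6).$$
It follows that $Y_\parallel>0$, $\|Y\|>R_0$ and $\lambda\zeta+\lambda'\ge s/(2R_0)$. The vector $\xi_\perp=(\lambda\zeta+\lambda')Y_\perp$ has norm at most $s/(8R_0)$, so $\|Y_\perp\|\le1/4$.

The point $(t_z,o_j)$ belongs to $\Gamma$, so $\rho\le\|Y'\|$. Therefore
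$$\tau^2\le\|Y'\|^2-(\|Y\|-R_0)^2=\frac{2R_0\|Y_\perp\|^2}{\|Y\|+Y_\parallel}\le\frac18 .$$
Then $\xi_t=\lambda\tau-1\le-1/2$, which contradicts the failure of (11). $\square$

**Lemma 3.** *If $p^*$ is not a track contact at $z(x)$, then $\|\nabla f(x)\|>\ell^{-2}$.*

**Proof:** We have $\|\nabla(f-F)\|\le1/4$, so the claim holds if $\|\nabla F(x)\|\ge0.4$. Otherwise (9) gives $\|x-z(x)\|<0.2$, and Lemma 2 applies to $\xi=\nabla F(x)$. For the resulting room $j$ we have $\|x-(\beta_j,c_j)\|<2R_0$, so $\nabla f(x)=\xi-(0,c_0w_j)$. Taking $s=c_0\|w_j\|$ in (11) gives $\|\nabla f(x)\|>c_0/(16R_0)\ge\ell^{-2}$. $\square$

### A.4 Information revealed by one query

Fix a room $j$. Define $\varphi^{(j)}$ as in (8), using only $\Gamma\cap\{t\le\beta_j\}$ and the chambers with $\alpha_v\le\beta_j$. Let $F^{(j)}$ and $z^{(j)}(x)$ be its envelope and maximizer. These objects depend only on $\omega_{<j}$. Put
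$$f_i^{(j)}=F^{(j)}-h_i\sum_{j'\le j}\langle g_{j',a(i)},X_{j'}\rangle .$$
Given $\omega_{<j}$, the value $f_i^{(j)}(x)$ is determined by one linear measurement of $g_{j,a(i)}$.

For a child $u$ of a level-$k$ chamber, define its *zone*
$$Z_u=\{y:\operatorname{dist}(y,[o_u,c_u^+])\le\delta_k\}\ \cup\ \{y:\|y-c_u^+\|\le4R_{k-1}\}\subset\mathbb R^D.$$
It depends only on $\omega_{\le j(u)}$. Let $U_j$ be the set of nodes $u$ with $j(u)\ge j$ whose parent is an ancestor of room $j$.

**Lemma 4.** *Let $z=z^{(j)}(x)$. Suppose neither $y_x$ nor $y_z$ lies in $\bigcup_{u\in U_j}Z_u$. Then $f_i(x)=f_i^{(j)}(x)$ for all $i$, and $\|\nabla f(x)\|>\ell^{-2}$.*

**Proof:** Suppose some contact $p$ of $\varphi$ at $z$ comes from a part omitted from $\varphi^{(j)}$. Then $t_p>\beta_j$. Let $v$ be the lowest ancestor of room $j$ with $t_p\le\beta_v$, and let $k$ be its level. Lemma 1(c) applies and gives $\|z-p\|<\delta_k$.

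For some child $u\in U_j$ of $v$, the time $t_p$ lies either in the gap following $u$ or in the slot of the next sibling of $u$. In the first case $y_p\in[o_u,c_u^+]$. In the second, $\|y_p-c_u^+\|\le R_{k-1}$ by (G2). Both cases give $y_z\in Z_u$, a contradiction.

Hence $\varphi(z)=\varphi^{(j)}(z)$. Since $\varphi\le\varphi^{(j)}$ everywhere, it follows that $z(x)=z$ and $F(x)=F^{(j)}(x)$. The omitted point $p^*$ is not a track contact, so Lemma 3 gives the gradient bound.

Finally, let $j'>j$. For some $u\in U_j$, of level $k-1$ say, room $j'$ lies in the subtree of the next sibling of $u$. If $X_{j'}(x)\ne0$, then $\|y_x-c_u^+\|\le R_{k-1}+3R_0\le4R_{k-1}$, which is excluded. So all later terms of (10) vanish at $x$. $\square$

Let $N=\lfloor\kappa D/4\rfloor\ge\kappa d/5$ and $q_k=R_{k-1}^{-d/30}$.

**Lemma 5.** *Let $u$ be a child of a level-$k$ chamber, and fix $\omega_{<j(u)}$. Let $y$ be chosen after at most $N$ adaptive linear measurements, each of one of the vectors $g_{j(u),a}$. Then $\Pr(y\in Z_u)\le q_k$.*

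**Proof:** Put $r=R_{k-1}$ and $D'=\lceil D/2\rceil-1\ge0.485d$. The centers of $u$ and of its parent are fixed. The $\theta$-variables in batch $j(u)$ are independent of each other and of the Gaussian vectors.

The ball in $Z_u$ contains $y$ with probability at most $(16r/R_k)^D$.

The segment $[o_u,c_u^+]$ has length at most $R_k$. Its $\delta_k$-neighborhood is covered by balls of radius $2\delta_k$ centered at $(1-\lambda)o_u+\lambda c_u^+$, where $\lambda$ ranges over a fixed grid of at most $r^{0.3}/3+2$ values. Consider the event that one such ball contains $y$.

- If $\lambda\ge1/2$, condition on everything but $\theta_u$. The event confines $\theta_u$ to a ball of radius $4\delta_k$. Its probability is at most $(16\delta_k/R_k)^D$.
- If $\lambda<1/2$ and $u$ is a chamber, argue in the same way with $o_u$, which is uniform in a ball of radius $r/4$. The probability is at most $(16\delta_k/r)^D$.
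- If $\lambda<1/2$ and $u$ is room $j$, condition on $\theta_u$. The event puts $\hat w_j$ within $4\delta_1/r=12r^{-0.1}$ of a point determined by the measurements. By (6), $w_j$ is then within $24r^{-0.1}$ of a line through the origin determined by them. Apply Lemma 7 in Appendix A.8, with a factor $2$ for the conditioning on (6). The probability is at most $2(96r^{-0.1})^{D'}$.

Summing, and using $96r^{-0.1}\le r^{-0.08}$ and $d\ge100$, we get
$$\Pr(y\in Z_u)\le r^{0.3}(96r^{-0.1})^{D'}\le r^{0.3-0.0388d}\le r^{-d/30}.\qquad\square$$

### A.5 Proof of Proposition 2, part 2

By conditioning on its seed, we may assume that the algorithm is deterministic. We regard its output as one further query, repeated indefinitely.

**A simulation in stages.** Start in stage $1$. In a *round* of stage $j$, take the pending query $(i,x)$. Test the $y$-coordinates of $x$ and of $z^{(j)}(x)$ for membership in each zone $Z_u$ with $u\in U_j$.

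- If some zone is hit, let $j^*$ be the largest $j(u)$ among the zones hit. Move to stage $j^*+1$ and leave the query pending.
- Otherwise answer $f_i^{(j)}(x)$. After $N$ answers in stage $j$, call the stage *complete* and move to stage $j+1$.

Stop on passing stage $J$. Each stage has at most $N$ rounds. By Lemma 4, every answer is the true value, and $\|\nabla f\|>\ell^{-2}$ at every answered point.

Put $\pi_k=2NJ_kC_kq_k$. We have $J_kC_k\le R_{k-1}^{2.1}$ and $R_{k-1}\ge2^{k-1}\ell_0\kappa^{100/d}$. Since $d\ge100$,
$$\sum_{k=1}^H\pi_k\le\kappa d\sum_{k=1}^HR_{k-1}^{-d/100}\le2d\,\ell_0^{-d/100}\le\frac1{16}.\tag{12}$$

**The law of the data on entering a stage.** The *record* lists the outcome of each round, which is either "no hit" or the value $j^*$. Fix $\omega_{<j}$ and a record, consistent with it, that ends on entering stage $j$. Together these determine all earlier answers and all tested points.

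The only constraint that the record places on $\omega_{\ge j}$ is that every earlier test of a zone with $j(u)\ge j$ was negative. Indeed, a positive test of such a zone would have skipped stage $j$, and all other zones are determined by $\omega_{<j}$.

Consider such a test, made in a stage $j'<j$. The parent of $u$ contains the rooms $j'$ and $j(u)$, so it also contains room $j$. Thus at most $2NJ_kC_k$ of these tests have a parent of level $k$. By Lemma 5 and (12), the constraint has probability at least $1/2$ under the original law of $\omega_{\ge j}$. The conditional law of $\omega_{\ge j}$ therefore has density at most $2$ with respect to the original law.

**Hits within a stage.** With $\omega_{<j}$ and the record still fixed, consider an auxiliary run that answers the next $N$ queries by $f^{(j)}_i$ and ignores the tests. It agrees with stage $j$ up to and including the first query that produces a hit.

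Each of its $2N$ test points is determined by at most $N$ adaptive linear measurements of the vectors $g_{j,a}$. Under the original law, Lemma 5 applies to each point and each $u\in U_j$. If $j(u)=j$ it applies directly. If $j(u)>j$, it applies after conditioning on $\omega_{<j(u)}$, which fixes the point.

Now let $v$ be the level-$k$ ancestor of room $j$. By the density bound, the probability that stage $j$ hits the zone of a child of $v$ is at most $2\cdot2NC_kq_k$. Summing over the $J_k$ stages of $v$, the probability that the zone of a child of $v$ is ever hit is at most $2\pi_k$.

**Counting complete stages.** Stage $j$ is skipped or cut short only if some stage $j'\le j$ hits a zone with $j(u)\ge j$. The parent of $u$ is then an ancestor of room $j$. By (12), each stage therefore fails to be complete with probability at most $1/8$. By Markov's inequality, at least $J/2$ stages are complete with probability at least $3/4$.

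On that event, (5) shows that the number of answered queries is at least
$$\frac{NJ}2\ge\frac{\kappa dP}{20\,\ell^{9/5}}\ge\frac{\kappa dP}{\ell^2}+1 .$$
The output is among them, so $\|\nabla f(\bar x)\|>\ell^{-2}$. $\square$

### A.6 Proof of Theorem 2

It suffices to give a random admissible instance on which $\|\nabla f(\bar x)\|>2\epsilon$ with probability at least $3/4$. Some realization then has $\mathbb E\|\nabla f(\bar x)\|^2>\epsilon^2$.

**The term $dM$.** Put $s=16\epsilon$ and
$$\kappa=\min\{n,1+\lfloor\sigma^2/(16s^2)\rfloor\}\ge M/8192.$$
Draw $g_1,\dots,g_\kappa$ independently from $\mathcal N(0,\frac\kappa dI_d)$, and let $w$ be their mean. Condition on $\|w\|\le2$ and $\frac1\kappa\sum_a\|g_a\|^2\le4\kappa$. By Markov's inequality, this event has probability at least $1/2$. With the groups and weights of (10), set
$$f_i(x)=\tfrac L2\|x\|^2-s\,h_i\langle g_{a(i)},x\rangle.$$
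Then A1 holds, and the gap is at most $2s^2/L\le\Delta$. The variance is zero if $\kappa=1$, and is at most $8s^2\kappa\le\sigma^2$ otherwise.

Each query is one linear measurement, and $\nabla f(x)=Lx-sw$. If $\|\nabla f(\bar x)\|\le2\epsilon$, then $w$ is within $1/8$ of a line through $0$ and $\bar x$. By Lemma 7 in dimension $d$, this has probability at most $2\cdot2^{-49}$ after at most $\kappa d/4$ queries. Hence
$$Q(\epsilon)\ge\kappa d/4\ge2^{-15}dM.\tag{13}$$

**The term $d\sqrt M L\Delta/\epsilon^2$.** Now put
$$\ell=\ell_0M^{100/d},\qquad s=2\epsilon\ell^2,\qquad\kappa=\min\{n,1+\lfloor\sigma^2/(s\ell)^2\rfloor\},$$
$$\lambda=\frac{3s\sqrt\kappa}L,\qquad P=\frac{L\Delta}{24\epsilon^2\ell^4\sqrt\kappa}.$$
Then $M/(8\ell^6)\le\kappa\le M$.

Suppose $P\ge\ell^2$. Take the instance of Proposition 2, and replace $f_i(x)$ by $s\lambda f_i(x/\lambda)$. The new components are $L$-smooth. Their variance is at most $s^2\ell^2(\kappa-1)\le\sigma^2$, and the gap is at most $2s\lambda P=\Delta$. The gradient threshold becomes $s\ell^{-2}=2\epsilon$. Therefore
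$$Q(\epsilon)\ge\frac{\kappa dP}{\ell^2}=\frac{d\sqrt\kappa\,L\Delta}{24\ell^6\epsilon^2}\ge\frac{d\sqrt M\,L\Delta}{72\,\ell^9\epsilon^2}.$$

Suppose instead that $P<\ell^2$. Then $L\Delta/\epsilon^2<24\ell^6\sqrt M$, and (13) gives the same bound up to an absolute constant.

Since $\ell^9=\ell_0^9M^{900/d}$, averaging this bound with (13) proves the theorem. $\square$

### A.7 Proof of Corollary 3

By Corollary 2, there is an absolute constant $c_1\in(0,1/8]$ such that
$$Q(\epsilon)\ge c_1d\min\{\sqrt n,\sigma/\epsilon\}\,L\Delta/\epsilon^2\qquad\text{whenever }\epsilon^2\le L\Delta/512.$$
Take $c_A=c_1^2/(32A^4)$ and $\epsilon=c_1\sigma/(4A^2b)\le\sigma/32$. Since $b\le c_A\sqrt n$, we have $\sigma/\epsilon\le\sqrt n$. Thus $Q(\epsilon)\ge4A^2bdL\Delta/\epsilon^2$.

If $\mathcal E\le\epsilon^2/2$, the choice $T=\lceil2AdL\Delta/\epsilon^2\rceil$ reaches accuracy $\epsilon$ with at most $3A^2bdL\Delta/\epsilon^2$ queries. This is a contradiction. Hence $\mathcal E>\epsilon^2/2=c_A\sigma^2/b^2$. $\square$

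### A.8 Auxiliary lemmas

When $\psi-\frac12\|\cdot\|^2$ is finite and concave, $\partial\psi(z)$ denotes the superdifferential of that concave function at $z$, translated by $z$.

**Lemma 6** (cf. [16]). *Let $\psi-\frac12\|\cdot\|^2$ be finite and concave, and let $\Psi(x)=\max_z\{\psi(z)-\|z-x\|^2\}$. The maximizer $z(x)$ is unique, $\Psi$ is $2$-smooth, and $\nabla\Psi(x)=2(z(x)-x)\in\partial\psi(z(x))$.*

**Proof:** The function $h=\|\cdot\|^2-\psi$ is $1$-strongly convex, so its conjugate $h^*$ is convex and $1$-smooth. We have $\Psi(x)=h^*(2x)-\|x\|^2$ and $z(x)=\nabla h^*(2x)$. The function $h^*(2x)$ is convex and $4$-smooth, so subtracting $\|x\|^2$ leaves a $2$-smooth function. The inclusion is the optimality condition $2x\in\partial h(z(x))$. $\square$

**Lemma 7.** *Let $D\ge99$ and $D'=\lceil D/2\rceil-1$. Let $g_1,\dots,g_\kappa$ be independent $\mathcal N(0,\frac\kappa DI_D)$ vectors, and let $w$ be their mean. Suppose a line $\Lambda$ through the origin is chosen after at most $\kappa D/4$ adaptive measurements of the form $\langle g_a,x\rangle$. Then $\Pr(\operatorname{dist}(w,\Lambda)\le s)\le(4s)^{D'}$ for every $s>0$.*

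**Proof:** Let $\Pi_a$ project onto the span of the vectors used to measure $g_a$. Each measurement is fixed by the earlier outcomes. Successive Gaussian conditioning thus shows that, given all outcomes, the $g_a$ are independent Gaussians with covariances $\frac\kappa D(I-\Pi_a)$. So $w$ is conditionally Gaussian with covariance $(I-\bar\Pi)/D$, where $\bar\Pi=\frac1\kappa\sum_a\Pi_a$.

Since $\operatorname{tr}\bar\Pi\le D/4$, at least $\lceil D/2\rceil$ eigenvalues of $\bar\Pi$ are at most $1/2$. The span of the corresponding eigenvectors contains a $D'$-dimensional subspace orthogonal to $\Lambda$. The projection of $w$ onto this subspace has covariance at least $I/(2D)$, so its density is at most $(D/\pi)^{D'/2}$.

If $\operatorname{dist}(w,\Lambda)\le s$, this projection lies in a ball of radius $s$. That ball has volume at most $(2\pi e/D')^{D'/2}s^{D'}$. The claim follows from $2eD/D'\le16$. $\square$
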